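# Neither Minor nor Major: A Preferred Feature Strength of Sharpness-Aware Minimization with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

On two-layer linear diagonal networks, Euclidean Sharpness-Aware Minimization (SAM) can amplify weak features first, but the strongest feature takes over once the weights diverge (Moon, Si and Yun, 2026). We ask which feature wins when weight decay keeps the weights bounded, and find that SAM then has a *preferred feature strength*. With radius $\rho$ and weight decay $\kappa$, this strength is the larger root $\mu^\star$ of $\mu=2\kappa(1+e^{\rho^2\mu/2})$.

For a single example with finely spaced feature strengths around $\mu^\star$, we prove that almost every trajectory either collapses to zero or converges to one feature of strength close to $\mu^\star$. Stronger features are discarded, however strong they are, and the limiting parameter norm is close to $2\rho$. Both the lasso and SAM's own min–max objective select the strongest feature instead.

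The $2\rho$ law extends to convergent runs on almost every dataset whose features are offered at many scales. A stability criterion for smooth homogeneous networks explains the constant. It also shows that, from depth three on, SAM has attractors in which the weakest feature has the largest coefficient.

## 1 Introduction

SAM (Foret et al., 2021) takes its gradient at a point displaced uphill by a distance $\rho$. This changes which features a network learns. Moon et al. (2026) isolate the effect in a depth-2 diagonal network trained with logistic loss on one example $(\boldsymbol\mu,+1)$, where $0<\mu_1<\dots<\mu_d$. The fastest-growing coordinate is the one whose strength $\mu_j$ is nearest to a moving threshold $m_{\rm c}(t)$. As the weights grow, the threshold passes from minor features to major ones.

For Euclidean SAM this *sequential feature amplification* leaves no trace in the limit direction, because $m_{\rm c}(t)$ diverges together with the weights. However, SAM was proposed with weight decay and is usually run with it. The weights then stay bounded, which raises a question:

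> *Where does the minor-to-major sequence stop under weight decay?*

One might expect it to end at the major feature again. Weight decay on this network is an $\ell_1$ penalty on the predictor, and that penalty favors the strongest feature.

This expectation is wrong. Take $\boldsymbol\mu=(4,5,6,7,8)$ and $\rho=2$, and initialize every weight at $2$. Without weight decay, the major feature dominates at all positive times. With weight decay $5\times10^{-4}$, the flow converges to a correct classifier whose two strongest coordinates are exactly zero (Section 3.3).

### 1.1 Summary of Our Contributions

- **Depth 2, global convergence.** For one example and all $\rho,\kappa>0$, almost every trajectory collapses or converges to a single feature, and that feature satisfies an explicit selection rule (Theorem 3.1). Neither convergence nor balanced layers are assumed.
- **Depth 2, preferred strength.** When feature strengths are finely spaced, the selected strength is close to $\mu^\star$ and the parameter norm is close to $2\rho$ (Theorem 3.2). The minor-to-major order reappears in the *limit points* as $\kappa$ decreases (Theorem 3.3). The exact min–max objective has no such preference (Proposition 3.4).
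- **Depth 2, many examples.** For almost every dataset with features available at many scales, convergent runs obey the $2\rho$ law. Their predictors stay bounded as arbitrarily strong features are added (Theorem 4.1). This result also covers discrete SAM.
- **Depth $L$.** For one example and any smooth homogeneous network, we compute the spectrum of SAM at critical directions of the normalized margin (Theorem 4.2). For diagonal networks with $L\ge3$, this gives attractors with $\beta_j\propto\mu_j^{-L/(L-2)}$ (Corollary 4.3).

### 1.2 Related Work

**Implicit Bias on Linear Diagonal Networks.** Weight decay on a depth-2 diagonal network is equivalent to the lasso (Hoff, 2017). Andriushchenko and Flammarion (2022) show that SAM strengthens the sparsity bias in regression. The closest work is Moon et al. (2026), which has no weight decay. There, a permanent preference for minor features arises for $\ell_\infty$ perturbations and is dictated by unequal initial coordinates. Ours arises for Euclidean perturbations and is dictated by $\rho$ and $\kappa$. We borrow their time rescaling, exponential formula for the coordinates, and normalized gradient weights.

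**Sharpness-Aware Minimization.** Springer et al. (2024) argue that SAM slows the learning of features that are already well learned. Andriushchenko et al. (2023) observe weight norms that increase with $\rho$. Harwani (2026) shows that SAM destabilizes memorizing solutions earlier than gradient descent once weight decay has reduced the norm.

SAM can also be attracted to saddles of the loss (Kim et al., 2023; Compagnoni et al., 2023) and to nonstationary points (Park et al., 2025). The quadratic dependence on Hessian eigenvalues in Theorem 4.2 is the mechanism identified by Kim et al. Those attraction results are local. Here we determine the global dynamics at depth 2, along with the selected feature and norm.

**Selection Dynamics.** We test an equilibrium by asking whether an absent feature would grow there. This idea is the invasion analysis of mathematical biology (Geritz et al., 1998).

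## 2 Preliminaries

**Notation.** Unmarked norms are Euclidean, $\odot$ is the coordinatewise product, and $\sigma(u)=1/(1+e^{-u})$. A *sink* is an equilibrium at which all Jacobian eigenvalues have negative real part. A sink has an open basin of attraction.

**Model, Data and Loss.** A depth-$L$ diagonal network has parameters $\boldsymbol\theta=(\mathbf w^{(1)},\dots,\mathbf w^{(L)})$ and predictor $\boldsymbol\beta=\mathbf w^{(1)}\odot\dots\odot\mathbf w^{(L)}$. We absorb the labels into the inputs and set
$$\mathcal L(\boldsymbol\theta)=\frac1N\sum_{n=1}^N\ell(\langle\boldsymbol\beta,\mathbf x_n\rangle),\qquad \ell(u)=\log(1+e^{-u}).$$
The dataset $\mathcal D_{\boldsymbol\mu}$ consists of the single input $\boldsymbol\mu$, with $0<\mu_1<\dots<\mu_d$ and $d\geq2$.

**Continuous-time Flow.** As in Foret et al. (2021), weight decay enters the descent step but not the ascent step:
$$\dot{\boldsymbol\theta}=-\nabla\mathcal L(\hat{\boldsymbol\theta})-\kappa\boldsymbol\theta,\qquad \hat{\boldsymbol\theta}=\boldsymbol\theta+\rho\frac{\nabla\mathcal L(\boldsymbol\theta)}{\|\nabla\mathcal L(\boldsymbol\theta)\|}.\tag{1}$$
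Discrete SAM is the Euler scheme for (1). A trajectory *collapses* if it reaches $\mathbf 0$ in finite time.

**Rescaled Flow.** For $L=2$ we use the orthonormal coordinates $z_{j,\pm}=(w_j^{(1)}\pm w_j^{(2)})/\sqrt2$, in which $\beta_j=(z_{j,+}^2-z_{j,-}^2)/2$. On $\mathcal D_{\boldsymbol\mu}$, for $i=(j,\pm)$, define
$$h_i=\pm\mu_j,\qquad \nu=\frac{\|\mathbf h\odot\mathbf z\|}{\rho},\qquad \pi_i=\frac{h_i^2z_i^2}{\rho^2\nu^2}.$$
Then $\boldsymbol\pi$ is a probability vector, and $\nu/2$ is the threshold $m_{\rm c}$ of Moon et al. The ascent point is $\hat z_i=z_i(1-h_i/\nu)$, and its margin is
$$\hat m(\boldsymbol\pi,\nu)=\frac{\rho^2}{2}\sum_i\pi_i\frac{(\nu-h_i)^2}{h_i}.$$
Dividing the vector field (1) by $\sigma(-\hat m)>0$ preserves its orbits and gives
$$\frac{\dot z_i}{z_i}=h_i\Big(1-\frac{h_i}{\nu}\Big)-\kappa(1+e^{\hat m}),\tag{2}$$
$$\frac{\dot\nu}{\nu}=\Phi(\boldsymbol\pi,\nu):=\sum_i\pi_ih_i\Big(1-\frac{h_i}{\nu}\Big)-\kappa\big(1+e^{\hat m(\boldsymbol\pi,\nu)}\big).\tag{3}$$
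An initialization is *nondegenerate* if every $z_{j,+}(0)\ne0$. It is *balanced* if $\mathbf w^{(1)}(0)=\mathbf w^{(2)}(0)$.

## 3 SAM with Weight Decay: A Preferred Feature Strength

### 3.1 Asymptotic Behavior on Depth-2 Networks

Let $\boldsymbol\delta_j$ be the point mass at $(j,+)$. When only feature $j$ is present, the right side of (3) is
$$\Phi_j(\nu):=\Phi(\boldsymbol\delta_j,\nu)=\mu_j\Big(1-\frac{\mu_j}{\nu}\Big)-\kappa\Big(1+e^{\rho^2(\nu-\mu_j)^2/(2\mu_j)}\Big).$$
This function is strictly concave on $(0,\infty)$ and tends to $-\infty$ at both ends. Let $\nu_j$ be its largest zero, when it has one. Put $S_j=\mu_j+\mu_{j+1}$ for $1\le j<d$, with $S_0=0$ and $S_d=\infty$.

**Theorem 3.1.** *Consider (1) at depth 2 on $\mathcal D_{\boldsymbol\mu}$, with any $\rho,\kappa>0$.*

1. *From every nondegenerate initialization, the flow either collapses or converges to a nonzero equilibrium supported on one feature or on two adjacent features.*
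2. *For almost every initialization in $\mathbb R^{2d}$, a nonzero limit satisfies, for some $j$,*
$$\boldsymbol\beta=\tfrac12\|\boldsymbol\theta\|^2\mathbf e_j,\qquad \|\boldsymbol\theta\|=\rho\,\nu_j/\mu_j,\qquad S_{j-1}\le\nu_j\le S_j.\tag{4}$$
3. *Conversely, if $S_{j-1}<\nu_j<S_j$ and $\Phi_j'(\nu_j)<0$, the corresponding equilibrium is a sink.*

The proof is in Appendix A.2. It uses no Lyapunov function. We first show that a running harmonic mean of $\nu$ determines which features can be present, and then that this mean cannot oscillate forever.

### 3.2 Understanding the Effect of Weight Decay

The last condition in (4) says that $\mu_j$ is a strength nearest to $\nu/2$. If strengths are finely spaced and $1<j<d$, this forces $\nu\approx2\mu_j$, and hence $\|\boldsymbol\theta\|\approx2\rho$. At $\nu=2\mu_j$, the balance $\Phi_j=0$ between growth and decay reads
$$\mu=2\kappa\big(1+e^{\rho^2\mu/2}\big).\tag{5}$$
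For $\kappa\rho^2\le1/30$ this equation has two roots, and we write $\mu^\star$ for the larger. It increases as $\kappa$ decreases, and $\mu^\star\sim2\rho^{-2}\log\frac1{\kappa\rho^2}$ as $\kappa\rho^2\to0$. The next theorem makes this calculation rigorous.

**Theorem 3.2.** *Suppose that $\kappa\rho^2\le1/30$, that $\mu_1\le\mu^\star\le\mu_d$, and that $\mu_{j+1}\le q\mu_j$ for all $j<d$, where $q\in(1,2]$. From almost every initialization, the flow either collapses or converges to a single feature $j$ with*
$$q^{-3}\le\frac{\mu_j}{\mu^\star}\le q^3,\qquad (1+q^{-1})\rho\le\|\boldsymbol\theta_\infty\|\le(1+q)\rho.$$
*At least one such limit is a sink.*

The proof is in Appendix A.3. The bounds do not depend on $d$, $\mu_1$ or $\mu_d$. If $\mu_d>q^3\mu^\star$, the major feature is almost never selected, even from initializations arbitrarily close to the lasso solution. The limit attains at most a fraction $q^3\mu^\star/\mu_d$ of the optimal $\ell_1$ margin, and this fraction can be arbitrarily small.

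### 3.3 Analysis of Decay-wise Feature Selection

Collapse cannot be removed from these statements, since every trajectory that enters the ball of radius $\rho$ collapses (Lemma A.1). When the strengths have bounded spread, we can exclude collapse for the uniform initialization of Moon et al.

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose also that $\mu_1<\mu^\star$ and $\mu_d\le1.9\mu_1$. Let $\mathbf w^{(1)}(0)=\mathbf w^{(2)}(0)=\alpha\mathbf 1$, for any $\alpha\ge\sqrt2\rho\mu_1/\|\boldsymbol\mu\|$. Then the flow converges to a nonzero predictor, and every feature in its support has strength in $[q^{-3}\mu^\star,q^3\mu^\star]$.*

The proof is in Appendix A.4. If $\rho^2\mu_1\ge11$, the condition $\kappa\rho^2\le1/30$ holds for every choice of $\mu^\star\in(\mu_1,\mu_d]$. Lowering $\kappa$ then moves the final predictor from the minor features to the major ones, up to the resolution $q^3$.

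**Illustrative Example.** Let $\boldsymbol\mu=(4,5,6,7,8)$, $\rho=2$ and $\kappa=5\times10^{-4}$. For every $\alpha\ge1$, the limit is nonzero and is supported within the three weakest features (Appendix A.4). For $\kappa=0$, every $\alpha>1.54$ lies in Regime 3 of Moon et al., where the major feature dominates throughout.

The preference comes from the one-step approximation of the ascent. The exact objective does not share it, as we prove in Appendix A.5.

**Proposition 3.4.** *At depth 2 on $\mathcal D_{\boldsymbol\mu}$, every nonzero global minimizer of $\max_{\|\boldsymbol\Delta\|\le\rho}\mathcal L(\boldsymbol\theta+\boldsymbol\Delta)+\frac\kappa2\|\boldsymbol\theta\|^2$ has $\boldsymbol\beta$ parallel to $\mathbf e_d$.*

## 4 Multi-point Datasets and Deeper Networks

### 4.1 Multi-point Datasets

The features of $\mathcal D_{\boldsymbol\mu}$ are copies of one signal at different scales. We now give the same choice of scales to every feature of a general dataset.

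Let $X\in\mathbb R^{N\times d}$ have rows $\mathbf x_n$, and put $B=\max_{n,j}|x_{nj}|$. We call $X$ *generic* if all its square minors are nonzero, which holds for almost every $X$. Fix scales $0<c_1<\dots<c_K=C$ with
$$K\ge2,\qquad c_1\le\kappa/B,\qquad c_{k+1}\le qc_k,\qquad q\in(1,2].$$
We train a depth-2 diagonal network on the $dK$ features $c_kx_{nj}$.

**Theorem 4.1.** *Let $X$ be generic. Consider a run of (1), or of discrete SAM with any constant step size, in which no coordinate of $\mathbf z$ is ever exactly zero. Suppose it converges to a point $\boldsymbol\theta$ with $\nabla\mathcal L(\boldsymbol\theta)\ne\mathbf 0$. Then there is a constant $M$, depending only on $X$ and $\kappa\rho^2$, such that*
$$\sum_{j,k}c_k|\beta_{j,k}|\le M,\qquad (1+q^{-1})^2\rho^2-\frac MC\le\|\boldsymbol\theta\|^2\le(1+q)^2\rho^2+\frac MC.$$

The proof is in Appendix B.1. By homogeneity, the gradient condition holds at every point that classifies the training data correctly.

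With $\rho=0$, the limit is a lasso solution that uses only the top scale $C$. On separable data, its loss and norm both tend to zero as $C\to\infty$. Under SAM, the loss stays above $\ell(BM)$ and the coefficients at the top scale tend to zero. The norm tends to $2\rho$ as $C\to\infty$ and $q\to1$, independently of the data and of $\kappa$.

Convergence is a hypothesis here. Appendix B.1 gives an open set of multi-point datasets on which it holds, with an open basin, for arbitrarily large $C$.

### 4.2 Deeper Networks

Let $\mathcal L=\ell\circ f$, where $f$ is $C^2$ away from $\mathbf 0$ and positively homogeneous of degree $L\ge2$. Let $\mathbf u$ be a critical point of $f$ on the unit sphere, with $\gamma=f(\mathbf u)>0$. The matrix $A=\nabla^2f(\mathbf u)/(L\gamma)$ preserves $\mathbf u^\perp$. The second-order sufficient condition for $\mathbf u$ to locally maximize the margin is that all eigenvalues of $A$ on $\mathbf u^\perp$ are below $1$.

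**Theorem 4.2.** *For $r>\rho$, put $s=r/\rho-1$ and $m=\gamma(r-\rho)^L$. The point $r\mathbf u$ is an equilibrium of (1) if and only if $\kappa=L\gamma(r-\rho)^{L-1}\sigma(-m)/r$. Each eigenvalue $h$ of $A$ on $\mathbf u^\perp$ then gives the Jacobian eigenvalue*
$$\frac{\kappa}{s}(h-1)(s-h).$$
*If $m\ge2$, the equilibrium is a sink if and only if no such $h$ lies in the closed interval with endpoints $1$ and $s$.*

For gradient flow with weight decay, the forbidden interval is $[1,\infty)$. Under SAM it shrinks to the single point $1$ exactly when $r=2\rho$. At that norm, every nondegenerate critical direction with positive margin is tangentially stable, including local minimizers of the margin.

**Corollary 4.3.** *Consider a diagonal network of depth $L\ge3$ on $\mathcal D_{\boldsymbol\mu}$, and any set $T$ of at least two features. There is a critical direction $\mathbf u_T$ whose predictor is supported on $T$ with $\beta_j\propto\mu_j^{-L/(L-2)}$. An equilibrium $r\mathbf u_T$ with $r>\rho$ and $m\ge2$ is a sink if and only if $r<L\rho$.*

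Both proofs are in Appendix B.2. At these attractors, the weakest feature in $T$ has the largest coefficient and contributes the most to the margin. Under gradient flow with weight decay, every nonzero equilibrium in the same direction is unstable.

## 5 Conclusion

Weight decay turns the transient feature preference of Euclidean SAM into a permanent one. At depth 2, the radius sets the limiting norm near $2\rho$. The radius and the weight decay together set the strength of the selected feature.

For a single example at depth 2, our analysis is global. For general datasets we assumed convergence, and for $L\ge3$ our results are local. Removing these two restrictions, and describing the basin of collapse exactly, remain open.

## A SAM with Weight Decay: Proofs for Section 3

### A.1 Preliminary Analysis

The vector field is smooth away from $\mathbf z=\mathbf 0$, and each coordinate keeps its sign.

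**Lemma A.1.** *Every trajectory is bounded. Either it collapses, or it exists for all time and satisfies $\|\mathbf z\|>\rho$ throughout.*

*Proof.* Work in the original time of (1), and put $n=\rho\nu$ and $\lambda=\sigma(-\hat m)$. Then $\mu_1\|\mathbf z\|\le n\le\mu_d\|\mathbf z\|$, and
$$\frac12\frac{d}{dt}\|\mathbf z\|^2=\lambda\Big(\sum_ih_iz_i^2-\rho n\Big)-\kappa\|\mathbf z\|^2.$$
Expanding $\hat m$ shows that the bracket equals $2\hat m+\rho n-\rho^2\sum_i\pi_ih_i$. Since $\lambda\hat m\le1$, the derivative is at most $2+\rho\mu_d\|\mathbf z\|+\rho^2\mu_d-\kappa\|\mathbf z\|^2$. Hence $\mathbf z$ is bounded. So is $\hat{\mathbf z}$, and therefore $\lambda$ is bounded away from zero.

By Cauchy–Schwarz, the bracket is also at most $n(\|\mathbf z\|-\rho)$. For $0<\|\mathbf z\|\le\rho$ this gives
$$\frac d{dt}\|\mathbf z\|\le-\lambda\mu_1(\rho-\|\mathbf z\|)-\kappa\|\mathbf z\|.$$
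The right side is at most a negative constant, so the trajectory collapses. ∎

We use three properties of $\Phi$.

- **(P1)** $\Phi$ is concave in $\boldsymbol\pi$, because $\hat m$ is linear in $\boldsymbol\pi$.
- **(P2)** If $\boldsymbol\pi$ is supported on indices $(j,+)$, then $\Phi$ is strictly concave in $\nu$. Indeed, $-1/\nu$ is strictly concave and $\hat m$ is convex in $\nu$.
- **(P3)** The function $\Psi_j(p):=\Phi((1-p)\boldsymbol\delta_j+p\boldsymbol\delta_{j+1},S_j)$ has positive derivative. In particular, $\Phi_j(S_j)<\Phi_{j+1}(S_j)$.

Property (P3) follows from $\mu_j<\mu_{j+1}$ and the identity
$$\Psi_j(p)=\frac{\mu_j\mu_{j+1}}{S_j}-\kappa-\kappa\exp\left(\frac{\rho^2}{2}\Big[(1-p)\frac{\mu_{j+1}^2}{\mu_j}+p\frac{\mu_j^2}{\mu_{j+1}}\Big]\right).$$

### A.2 Proof of Theorem 3.1

Take a nondegenerate trajectory that does not collapse, and use the time of (2). By Lemma A.1, this time runs to infinity and $\nu\in[\mu_1,\bar\nu]$ for some finite $\bar\nu$. By (2), each $z_{j,-}$ tends to zero, and hence so does $\pi_{j,-}$.

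**Step 1: A running mean determines the support.** Define
$$I(t)=\int_0^t\frac{du}{\nu(u)},\qquad R(t)=\frac{t}{I(t)}\in[\mu_1,\bar\nu].$$
Then $I\to\infty$ and
$$\dot R=\frac{\nu-R}{\nu I}\longrightarrow0.\tag{6}$$
Let $y_j=\log(\pi_{j+1,+}/\pi_{j,+})$. Equation (2) gives
$$\dot y_j=2(\mu_{j+1}-\mu_j)(1-S_j/\nu),\qquad y_j=y_j(0)+2(\mu_{j+1}-\mu_j)\,I\,(R-S_j).\tag{7}$$
Suppose $t_l\to\infty$, $R(t_l)\to R_0$ and $\boldsymbol\pi(t_l)\to\boldsymbol\pi^0$. If $R_0>S_j$, then $y_j(t_l)\to\infty$, so $\pi^0_{j,+}=0$. If $R_0<S_{j-1}$, then $y_{j-1}(t_l)\to-\infty$, with the same conclusion. Therefore
$$\operatorname{supp}\boldsymbol\pi^0\subseteq\{(j,+):S_{j-1}\le R_0\le S_j\}.\tag{8}$$

**Step 2: $R$ converges.** Suppose $R_-:=\liminf R<R_+:=\limsup R$, and choose $j$ with $R_+\in(S_{j-1},S_j]$. Since $\Phi_j$ has at most two zeros, we can pick
$$\max(R_-,S_{j-1})<a<b<R_+$$
so that $\Phi_j$ has no zero in $[a,R_+)$.

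A *crossing* is a time interval during which $R$ stays in $[a,b]$ and travels from one endpoint to the other. There are arbitrarily late crossings in both directions, and their durations tend to infinity by (6). By (8) and compactness, $\dot\nu/\nu=\Phi_j(\nu)+o(1)$ uniformly on late crossings. By (6), we have $\nu\ge b$ at the end of an upward crossing and $\nu\le b$ at the start of a downward one.

Concavity of $\Phi_j$ leaves three cases.

*Case 1: $\Phi_j<0$ on $[a,\infty)$.* On a late crossing, $\dot\nu/\nu$ is at most a negative constant whenever $\nu\ge a$. So $\nu$ reaches $(0,a]$ within bounded time and remains there during the crossing. This contradicts $\nu\ge b$ at the end of an upward crossing.

*Case 2: $\Phi_j<0$ on $(0,b]$.* A late downward crossing starts with $\nu\le b$. Hence $\dot\nu/\nu$ is at most a negative constant throughout it. As the durations diverge, this contradicts $\nu\ge\mu_1$.

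*Case 3: $\Phi_j>0$ on $[a,R_+)$.* If $R_+=S_j$, then (P3) gives $\Phi_{j+1}(S_j)>\Phi_j(S_j)\ge0$. In that event, move $b$ close enough to $R_+$ that $\Phi_{j+1}(b)>0$.

By (8), every limit of $\boldsymbol\pi$ along times with $R\ge a$ is supported on feature $j$, or on features $j$ and $j+1$ if $R_+=S_j$. By (P1) and compactness, $\Phi(\boldsymbol\pi(t),b)>0$ at all late times with $R(t)\ge a$.

Now start at the end of a late upward crossing, where $\nu\ge b$. Until $R$ next reaches $a$, we have $\dot\nu>0$ whenever $\nu=b$, so $\nu\ge b$ persists. When $R$ first reaches $a$, we have $\dot R\le0$, and (6) gives $\nu\le a$. This is a contradiction.

Thus $R$ converges to some $R_\infty$.

**Step 3: $\boldsymbol\pi$ converges.** This follows from (8) unless $R_\infty=S_j$ for some $j$. In that case put $p=\sigma(y_j)$. By (8),
$$\boldsymbol\pi-(1-p)\boldsymbol\delta_j-p\boldsymbol\delta_{j+1}\to\mathbf 0.$$
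Suppose $p_-:=\liminf p<p_+:=\limsup p$. Then $p$ has arbitrarily late local maxima with values tending to $p_+$. At each of them, $\dot y_j=0$ and $\ddot y_j\le0$. By (7), this means $\nu=S_j$ and $\dot\nu\le0$.

Passing to the limit in (3) gives $\Psi_j(p_+)\le0$. The same argument at local minima gives $\Psi_j(p_-)\ge0$. Together these contradict (P3).

**Step 4: The trajectory converges.** We now have $\dot\nu/\nu=\Phi(\boldsymbol\pi_\infty,\nu)+o(1)$. A level at which $\Phi(\boldsymbol\pi_\infty,\cdot)\ne0$ can eventually be crossed in only one direction. By (P2), all but at most two levels are of this kind. Hence $\nu$ converges, necessarily to a zero of $\Phi(\boldsymbol\pi_\infty,\cdot)$.

The limit of $\nu$ equals $R_\infty$, since $1/R$ is the time average of $1/\nu$. The pair $(\boldsymbol\pi,\nu)$ and the fixed signs determine $\mathbf z$, so $\mathbf z$ converges. With (8), this proves part 1.

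**Step 5: Unstable limits.** We use the following consequence of the center-stable manifold theorem (Shub, 1987, Theorem III.7, applied to the time-one map). If an equilibrium of a smooth vector field has a Jacobian eigenvalue with positive real part, the initial points converging to it form a Lebesgue null set.

A limit with two features has $\nu=S_j$ and $\Psi_j(p)=0$. By (P3), there are finitely many such points. In the invariant plane of those two coordinates, (7) and (P3) show that the Jacobian in the variables $(y_j,\nu)$ has the sign pattern
$$\begin{pmatrix}0&+\\+&*\end{pmatrix}.$$
Its determinant is negative, so it has a positive eigenvalue.

A single-feature limit at a zero $\nu<\nu_j$ has the positive eigenvalue $\nu\Phi_j'(\nu)$. There are finitely many of these as well. After removing the corresponding null sets, (8) gives part 2.

Finally, the Jacobian of (2) at the equilibrium (4) is diagonal. Its $(j,+)$ entry is $\nu_j\Phi_j'(\nu_j)$, and its other entries are
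$$(h_i-\mu_j)\Big(1-\frac{h_i+\mu_j}{\nu_j}\Big).$$
For $h_i>0$, these are negative when $S_{j-1}<\nu_j<S_j$. For $h_i<0$, they are negative because $\nu_j>\mu_j$. This proves part 3. ∎

### A.3 Proof of Theorem 3.2

Put $\varepsilon=\kappa\rho^2\le1/30$, $x_j=\rho^2\mu_j/2$, $x^\star=\rho^2\mu^\star/2$ and $\varphi(m)=m\sigma(-m)$. For $s>0$, multiplying $\Phi_j((1+s)\mu_j)$ by $\rho^2s(1+s)\sigma(-x_js^2)/2$ shows that
$$\Phi_j((1+s)\mu_j)\quad\text{has the sign of}\quad\varphi(x_js^2)-\varepsilon\,\frac{s(1+s)}2.\tag{9}$$

The function $\varphi$ is log-concave, vanishes at $0$ and $\infty$, and exceeds $0.1$ at both $1/4$ and $3.2$. Equation (5) says that $x^\star$ is the larger root of $\varphi=\varepsilon$. Hence
$$x^\star>3.2,\qquad \varphi>0.1\ \text{ on }[\tfrac14,3.2],\qquad \varphi>\varepsilon\ \text{ on }[\tfrac14,x^\star).$$
Moreover, $m^2\varphi(m)$ is strictly decreasing for $m\ge3.2$, because $m\sigma(m)>3$ there.

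**Claim (a): if $j>1$ and $\nu_j\ge S_{j-1}$, then $\mu_j\le q^3\mu^\star$.**

Write $\nu_j=(1+s)\mu_j$, so that $s\ge1/q$. If $x_j>q^3x^\star$, then $x_js^2>qx^\star$. Consequently
$$\varphi(x_js^2)<\varepsilon/q^2\le\varepsilon s(1+s)/2.$$
By (9), this contradicts $\Phi_j(\nu_j)=0$.

**Claim (b): if $j<d$ and $\nu_j\le S_j$, then $\mu_j\ge q^{-3}\mu^\star$.**

Write $\nu_j=(1+s)\mu_j$, so that $0<s\le q\le2$, and let $m=x_js^2$. At the largest zero we have $\Phi_j=0$ and $\Phi_j'\le0$. These conditions read
$$\kappa=\frac{\mu_js\,\sigma(-m)}{1+s},\qquad \frac{\mu_j}{(1+s)^2}\le2\kappa x_js\,e^m.$$
They imply $m\sigma(m)\ge\frac1{2(1+s)}\ge\frac16$, and so $m>1/4$.

Suppose $x_j<x^\star/q^3$. Then $m':=x_jq^2$ lies in $(1/4,x^\star/q)$. If $m'\le3.2$, then $\varphi(m')>0.1\ge3\varepsilon$. If $m'>3.2$, then $\varphi(m')>q^2\varepsilon$. In both cases $\varphi(m')>\varepsilon q(1+q)/2$.

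By (9), $\Phi_j((1+q)\mu_j)>0$. Hence $\nu_j>(1+q)\mu_j\ge S_j$, a contradiction.

**The selected strength and norm.** Apply the claims to (4). The omitted cases, $j=1$ in (a) and $j=d$ in (b), follow from $\mu_1\le\mu^\star\le\mu_d$. This proves the bound on $\mu_j$.

Equation (4) also gives $\|\boldsymbol\theta_\infty\|=(1+s)\rho$, where $s\ge1/q$ if $j>1$ and $s\le q$ if $j<d$. Two bounds remain.

- If $j=1$, claim (b) gives $x_1\in(0.4,x^\star]$. Then $\Phi_1(2\mu_1)\ge0$ by (9), so $s\ge1$.
- If $j=d$, then $x_d\ge x^\star$. The expression in (9) is negative for all $s>1$, so $s\le1$.

**Existence of a sink.** Choose $j<d$ with $\mu_j\le\mu^\star\le\mu_{j+1}$. Then $x_j\in(1.6,x^\star]$, and
$$\Phi_{j+1}(S_j)>\frac{\mu_j}{2}-\kappa(1+e^{x_j})=\Phi_j(2\mu_j)\ge0.$$
Let $k\geq2$ be the largest index with $\Phi_k(S_{k-1})>0$. If $k<d$, then (P3) gives $\Phi_k(S_k)<\Phi_{k+1}(S_k)\le0$. By concavity, $S_{k-1}<\nu_k<S_k$ and $\Phi_k'(\nu_k)<0$. The same conclusions hold if $k=d$. Part 3 of Theorem 3.1 now applies. ∎

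### A.4 Proof of Theorem 3.3 and the Example

**Lemma A.2.** *Suppose the initialization is balanced, $\nu(0)\ge b$, and $\Phi_j(b)>0$ for all $j$. Then $\nu\ge b$ at all times, so the flow does not collapse.*

*Proof.* Every $z_{j,-}$ remains zero. By (P1), $\dot\nu>0$ whenever $\nu=b$. ∎

*Proof of Theorem 3.3.* Take $b=2\mu_1$. The assumption on $\alpha$ gives $\nu(0)=\sqrt2\alpha\|\boldsymbol\mu\|/\rho\ge b$.

Fix $j$, write $b=(1+s)\mu_j$, and let $m=x_js^2$. Then
$$s\in[1/19,1],\qquad m\le x_1<x^\star,\qquad x_j\ge x^\star/1.9>1.68.$$
If $m\ge1/4$, then $\varphi(m)>\varepsilon\ge\varepsilon s(1+s)/2$. If $m<1/4$, then
$$\varphi(m)\ge0.43\,m\ge\frac{0.43\cdot1.68}{19}\,s>\frac s{30}\ge\varepsilon\,\frac{s(1+s)}2.$$
By (9), $\Phi_j(b)>0$ for all $j$. Lemma A.2 and Theorem 3.1 give a nonzero limit with $\nu\ge b$.

If the limit has a single feature $j$, then its value of $\nu$ is a zero of $\Phi_j$ above $b$, so it equals $\nu_j$. By (8), the limit satisfies (4), and the bounds of Appendix A.3 apply.

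If the limit has features $j$ and $j+1$, then (P3) gives $\Phi_j(S_j)<0<\Phi_{j+1}(S_j)$. Since $b<S_j$ and $\Phi_j(b)>0$, we get $\nu_j<S_j<\nu_{j+1}$. Claims (a) and (b) then yield $q^{-3}\mu^\star\le\mu_j<\mu_{j+1}\le q^3\mu^\star$. ∎

*The example.* Take $b=8.01$. Direct substitution shows that $\Phi_1(b),\dots,\Phi_5(b)$ exceed $0.4$, $1.8$, $1.5$, $0.8$ and $0.008$, respectively. Also $\nu(0)=\sqrt{95}\,\alpha>b$. So the flow has a nonzero limit.

By (8), the limit can contain the feature of strength $7$ only if $\nu\ge13$, and the feature of strength $8$ only if $\nu\ge15$. In either case, every feature in the support has $(\nu-\mu_j)^2/\mu_j\ge36/7$. Thus $\hat m>10$ and $\Phi<8-\kappa e^{10}<0$, which is impossible at an equilibrium.

### A.5 Proof of Proposition 3.4

Define
$$\psi(r)=\min_{0\le\delta\le\rho}\big[(r-\delta)^2-(\rho^2-\delta^2)\big].$$
The minimum is attained at $\delta=\min(\rho,r/2)$, and $\psi$ is strictly increasing on $[0,\infty)$. At $r\mathbf e_{d,+}$, every perturbation of norm at most $\rho$ leaves a margin of at least $\mu_d\psi(r)/2$, since all $h_i\ge-\mu_d$.

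Now let $\|\mathbf z\|=r>0$, and let $\mathbf z'$ be $\mathbf z$ with its $(d,-)$ coordinate removed. Shrink $\mathbf z'$ radially by $\delta=\min(\rho,\|\mathbf z'\|/2)$, and increase $|z_{d,-}|$ by $\sqrt{\rho^2-\delta^2}$. This perturbation has norm $\rho$, and the resulting margin is at most
$$\mu_d\psi(\|\mathbf z'\|)/2\le\mu_d\psi(r)/2.$$
At least one of these two inequalities is strict unless $\mathbf z=\pm r\mathbf e_{d,+}$. So these two points are the only minimizers of the objective on the sphere of radius $r$. ∎

## B Multi-point Datasets and Deeper Networks: Proofs for Section 4

### B.1 Proof of Theorem 4.1

For $\mathbf v\in\mathbb R^d$, let $\mathbf g(\mathbf v)=\frac1N\sum_n\sigma(-\langle\mathbf x_n,\mathbf v\rangle)\,\mathbf x_n$.

**Lemma B.1.** *For generic $X$ there are $\gamma_0,M_0>0$ with the following property. If $v_jg_j(\mathbf v)\ge0$ for all $j$ and $\|\mathbf v\|_1\ge M_0$, then $\min_n\langle\mathbf x_n,\mathbf v\rangle\ge\gamma_0\|\mathbf v\|_1$.*

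*Proof.* Otherwise there are vectors $\mathbf v^k$ satisfying the sign condition, with
$$\|\mathbf v^k\|_1\to\infty,\qquad \mathbf v^k/\|\mathbf v^k\|_1\to\bar{\mathbf v},\qquad \min_n\langle\mathbf x_n,\bar{\mathbf v}\rangle\le0.$$
Normalize the weights $\sigma(-\langle\mathbf x_n,\mathbf v^k\rangle)$ to sum to one, and pass to a limit $\mathbf p$.

If $\langle\mathbf x_n,\bar{\mathbf v}\rangle>0$, the unnormalized weight of example $n$ is exponentially small in $\|\mathbf v^k\|_1$. Some other weight is at least $e^{-o(\|\mathbf v^k\|_1)}$. So $p_n=0$ for every such $n$.

The identity
$$\sum_j\bar v_j(X^\top\mathbf p)_j=\sum_np_n(X\bar{\mathbf v})_n$$
now has nonnegative terms on the left and nonpositive terms on the right. All terms therefore vanish. The submatrix of $X$ with rows $\operatorname{supp}\mathbf p$ and columns $\operatorname{supp}\bar{\mathbf v}$ thus has both a nonzero left kernel and a nonzero right kernel. It does not have full rank, which contradicts genericity. ∎

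**Step 1: Conditions at the limit.** Index the coordinates by $i=(j,c,\pm)$, where $c=c(i)$ is the scale. The network computes $\langle\mathbf x_n,\mathbf v\rangle$, where
$$v_j=\tfrac12\sum_cc\,(z_{j,c,+}^2-z_{j,c,-}^2).$$
Define $\hat{\mathbf v}$ from $\hat{\mathbf z}$ in the same way, and put
$$G_i=\pm c\,g_j(\mathbf v),\qquad \hat G_i=\pm c\,g_j(\hat{\mathbf v}),\qquad \xi_i=\frac{\rho\,G_i}{\|\nabla\mathcal L(\boldsymbol\theta)\|}.$$
Then $\hat z_i=(1-\xi_i)z_i$ and $\sum_i\xi_i^2z_i^2=\rho^2$. The vector field (1) has components $z_i[\hat G_i(1-\xi_i)-\kappa]$.

The bracket is continuous at the limit. If its limiting value were positive, $|z_i|$ would diverge, in continuous or discrete time. Hence, at the limit,
$$\hat G_i(1-\xi_i)\le\kappa\ \text{ for all }i,\qquad\text{with equality if }z_i\ne0.\tag{10}$$
From now on all quantities are evaluated at the limit. We call $i$ *active* if $z_i\neq0$.

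**Step 2: Comparison with neighboring copies.** Let $i$ be active. Applying (10) to the index of opposite sign gives $-\hat G_i(1+\xi_i)\le\hat G_i(1-\xi_i)$, so $\hat G_i\ge0$. Equality in (10) then forces $\hat G_i>0$ and $\xi_i<1$.

Applying (10) to the copy of $i$ at scale $t\,c(i)$ gives $t(1-t\xi_i)\le1-\xi_i$. Equivalently,
$$(t-1)\big(1-(1+t)\xi_i\big)\le0.$$
If $c(i)<C$, the next larger scale gives $\xi_i\ge1/(1+q)$. In particular $c(i)\ne c_1$, since otherwise $\kappa=\hat G_i(1-\xi_i)<c_1B\le\kappa$. Every active index therefore has a next smaller scale, and we obtain
$$\xi_i\le\frac q{1+q}\ \text{ for all active }i,\qquad \xi_i\ge\frac1{1+q}\ \text{ for active }i\text{ with }c(i)<C.\tag{11}$$

It follows that $|z_i|\le3|\hat z_i|$ and $|z_i-\hat z_i|\le2|\hat z_i|$. Since $\|\mathbf z-\hat{\mathbf z}\|=\rho$, we get $\|\hat{\mathbf z}\|\ge\rho/2$.

All active copies of feature $j$ have the sign of $g_j(\hat{\mathbf v})$. Hence $\hat v_jg_j(\hat{\mathbf v})\ge0$ for all $j$, and
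$$\|\hat{\mathbf v}\|_1=\tfrac12\sum_ic(i)\hat z_i^2.\tag{12}$$

**Step 3: A bound independent of the scales.** Suppose $\|\hat{\mathbf v}\|_1\ge M_0$. By Lemma B.1, all margins of $\hat{\mathbf v}$ are at least $\gamma_0\|\hat{\mathbf v}\|_1$. Therefore
$$\tfrac12\sum_iG_i\hat z_i^2=\langle\mathbf g(\mathbf v),\hat{\mathbf v}\rangle>0,$$
so some active index has $\xi_i>0$.

Let $c_*$ be the smallest active scale. Some active index at scale $c_*$ has $\xi_i>0$. This follows from (11) if $c_*<C$, and from the preceding paragraph if $c_*=C$. For that index, (10) gives
$$\kappa\le\hat G_i\le c_*B\,e^{-\gamma_0\|\hat{\mathbf v}\|_1}.$$
By (12), $\|\hat{\mathbf v}\|_1\ge c_*\rho^2/8$. Eliminating $c_*$ yields
$$\kappa\rho^2\le8B\,\|\hat{\mathbf v}\|_1\,e^{-\gamma_0\|\hat{\mathbf v}\|_1}.$$
In all cases, then, $\|\hat{\mathbf v}\|_1\le M_1$ for a constant $M_1$ depending only on $X$ and $\kappa\rho^2$.

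**Step 4: The norm.** By Step 2, $\sum_ic(i)z_i^2\le18M_1$, which implies the first bound of the theorem. At the top scale,
$$\sum_{c(i)=C}z_i^2\le\frac{18M_1}{C},\qquad \sum_{c(i)=C}\xi_i^2z_i^2\le\frac{8M_1}{C}.$$
The remaining coordinates thus satisfy
$$\rho^2-\frac{8M_1}{C}\le\sum_{c(i)<C}\xi_i^2z_i^2\le\rho^2.$$
Combining these inequalities with (11) proves the theorem with $M=32M_1$. ∎

**Datasets on which the hypotheses hold.** Let $\kappa\rho^2\le1/30$. Start with $N$ identical positive rows whose entries lie within a factor $q$ of one another. Choose the scales so that $c_1B<\kappa$, the products $c_kx_{1j}$ are distinct, and $Cx_{1j}>24\mu^\star$ for all $j$.

Theorem 3.2 provides a sink, at which $\nu\le(1+q)q^3\mu^\star\le24\mu^\star$. There, $\hat G_i>0$ and $\xi_i>1$ for every $i=(j,C,+)$. The sink and these strict inequalities persist for all nearby $X$, by the implicit function theorem.

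Adding scales above $C$ adds only the Jacobian eigenvalues $\hat G_i(1-\xi_i)-\kappa$ of the new coordinates. These are negative for both signs. So the sink survives every such extension.

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Euler's identity gives $\nabla f(\mathbf u)=L\gamma\mathbf u$ and $A\mathbf u=(L-1)\mathbf u$. The ascent point of $r\mathbf u$ is $(r-\rho)\mathbf u$. On this ray, the vector field (1) equals $r(\chi(r)-\kappa)\mathbf u$, where
$$\chi(r)=\frac{L\gamma(r-\rho)^{L-1}\sigma(-m)}{r}.$$
This gives the equilibrium condition. The radial eigenvalue is $r\chi'(r)$, and
$$\frac{\chi'(r)}{\chi(r)}=\frac{L-1-Lm\sigma(m)}{r-\rho}-\frac1r.$$
This is negative when $m\ge2$.

Now let $\mathbf a\perp\mathbf u$ satisfy $A\mathbf a=h\mathbf a$. The derivative of the ascent map in direction $\mathbf a$ is $(1-\rho h/r)\mathbf a$. This vector is orthogonal to $\nabla f(\hat{\boldsymbol\theta})$, so the factor $\sigma(-f(\hat{\boldsymbol\theta}))$ is unchanged to first order. The Jacobian therefore multiplies $\mathbf a$ by
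$$\sigma(-m)L\gamma(r-\rho)^{L-2}h\Big(1-\frac{\rho h}r\Big)-\kappa=\kappa\Big(\frac{h(r-\rho h)}{r-\rho}-1\Big)=\frac\kappa s(h-1)(s-h).$$
These directions and $\mathbf u$ span the parameter space, which proves the criterion. ∎

*Proof of Corollary 4.3.* Give all layers the same weights, with $w_j\propto\mu_j^{-1/(L-2)}$ for $j\in T$ and $w_j=0$ otherwise. Normalize the result to a unit vector $\mathbf u_T$.

The quantity $\mu_jw_j^{L-2}$ is constant on $T$. Hence $\mathbf u_T$ is critical, and this constant equals $L\gamma$. The matrix $A$ has the $L\times L$ block $\mathbf 1\mathbf 1^\top-I$ for each $j\in T$, and is zero elsewhere.

The eigenvalues of $A$ on $\mathbf u_T^\perp$ therefore lie in $\{L-1,-1,0\}$, and $L-1$ has multiplicity $|T|-1\ge1$. Since $s>0$, neither $-1$ nor $0$ lies between $1$ and $s$. By Theorem 4.2, the equilibrium is a sink exactly when $s<L-1$, that is, when $r<L\rho$. ∎
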